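# The Infinite Sample Limit of Holomorphic Support Vector Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Barati, Safabakhsh and Rahmati study adversarial examples through a support vector classifier whose hypotheses are holomorphic, and they explain its behavior by convergence to an infinite sample limit. We ask what this limit is. For uniform data on the unit circle and any measurable labeling, we find it in closed form: it is a Schwarz–Christoffel map composed with an inner function. When the two classes have equal mass, the limit maps into a square and classifies perfectly. Under any imbalance, the limit is unbounded and misclassifies part of the smaller class, whether the regularizer is the Bergman norm or the Dirichlet energy. An imbalance $\delta$ costs an error of order $\sqrt\delta$. For every positive Hölder density, the fraction of a rare class that is recognized tends to $1/\sqrt5$. Finally, for uniform data, one explicit linear term in the objective restores consistency. With the Dirichlet energy it also gives uniform convergence when the labels change sign finitely often.

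## 1 Introduction

Adversarial examples are small perturbations of natural inputs that change the decision of an accurate classifier. They were first attributed to the nonlinearity of the hypothesis [17], and then to its linearity [8]. Barati, Safabakhsh and Rahmati [1] attribute them to the way in which trained hypotheses approach their infinite sample limit. They work with holomorphic hypotheses, whose real part decides the label and whose imaginary part is asked to vanish on the data. They train these with a complex-valued support vector classifier (SVC), and propose the Dirichlet energy as the regularizer that makes training robust.

The limit of this rule is not computed in [1]. The trained hypotheses are instead compared with the holomorphic optimal Bayes classifier, which is an orthogonal projection of the labels. For a real SVC there would be little to compute, since the hinge risk can be minimized point by point [3, 16]. For a holomorphic SVC this is impossible, because the real part of a hypothesis determines its imaginary part nonlocally.

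In this paper, we compute the limit in the setting of the toy problem of [1], with the labels replaced by an arbitrary measurable labeling. We find that the limiting risk and error depend only on the mass of the smaller class, and that the rule is consistent only if the classes are exactly balanced. We then pass to nonuniform data and show that the scores of a rare class follow a universal law. Finally, we use the solution of the dual problem to repair the rule.

## 2 Preliminaries

In this section, we describe the learning problem. Let $\mathbb D$ be the unit disk, $\mathbb T$ the unit circle and $m$ normalized arc length. Integrals and the quantities $\|\cdot\|_p$ refer to $m$. We identify a function in the Hardy space $H^p$ with its boundary values, and refer to [6] for the basic theory.

The data have a density $w$ on $\mathbb T$, bounded above and away from zero. They are *uniform* if $w=1$. A measurable labeling $t:\mathbb T\to\{\pm1\}$ defines the classes $\mathbb T_\pm=\{t=\pm1\}$. Exchanging the classes if necessary, we assume that
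$$q=m(\mathbb T_-)\in(0,\tfrac12].$$

**Definition 2.1 (complex hinge risk).** For $\omega\in\mathbb C$ and $f\in H^1$, let
$$\ell(t,\omega)=\max\{1-t\,\Re\omega,\ |\Im\omega|\},\qquad R_w(f)=\int \ell(t,f)\,w\,dm .$$
We write $R$ for $R_1$.

**Definition 2.2 (complex-valued SVC learning rule [1]).** Given independent samples $z_1,\dots,z_N$ from $w$, the rule returns a polynomial $\hat f_N$ of degree at most $K$ that minimizes
$$\lambda\,\Omega(f)+\frac1N\sum_{n=1}^N\ell\big(t(z_n),f(z_n)\big).\tag{1}$$
Here $\Omega$ is either the squared Bergman norm $\int_{\mathbb D}|f|^2dV$ or the Dirichlet energy $E[f]=\int_{\mathbb D}|f'|^2dV$.

This is the program of [1, Definitions 3.6 and 4.3] with its slack variables eliminated. A soft margin constant $C$ corresponds to $\lambda=1/(2CN)$. A bound on the degree is needed because neither regularizer controls point values on $\mathbb T$. Throughout, we assume that as $N\to\infty$,
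$$K\to\infty,\qquad K\log K=o(N),\qquad 0<\lambda\to0 .$$

**Definition 2.3 (consistency and robustness).** A rule is *consistent* if its error $\mathbb P_{z\sim w}\big(t(z)\Re\hat f_N(z)\le0\big)$ tends to zero in probability. It is *robust* if $\hat f_N$ converges uniformly on $\overline{\mathbb D}$, in probability.

The second notion is the version for random samples of the robust learner of [1, Definition 2.3].

**Theorem 2.4.** *With probability tending to one, (1) has a minimizer. For either regularizer and any choice of minimizers, $R_w(\hat f_N)\to\inf_{H^1}R_w$ in probability.*

If $w=1$ and $t$ has finitely many sign changes, this theorem and the later results also hold for the equally spaced samples used in [1].

## 3 The limit of holomorphic hypotheses

Theorem 2.4 reduces our question to an extremal problem. We start with the toy problem of [1], in which $w=1$ and $t(z)=\operatorname{sign}\Re z$. The Szegő projection of $t$ is $\frac2\pi\arctan z$, which maps the disk onto a strip. The SVC turns out to converge instead to
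$$S(z)=\int_0^z\frac{d\zeta}{\sqrt{1-\zeta^4}}\Big/\int_0^1\frac{d\zeta}{\sqrt{1-\zeta^4}},$$
the conformal map onto the square with vertices $\pm1,\pm i$.

For a general labeling we need two constructions. For a real function $u$, let
$$\mathcal Hu(z)=\int\frac{\zeta+z}{\zeta-z}\,u(\zeta)\,dm(\zeta).$$
Then $\Re\,\mathcal Hu=u$ on $\mathbb T$, and $\mathcal Ht=2o_{\mathcal D}-o_{\mathcal D}(0)$, where $o_{\mathcal D}$ is the Szegő projection of $t$.

**Definition 3.1 (inner functions of a labeling).** Let
$$\Phi=\tan\big(\tfrac\pi4\mathcal Ht\big),\qquad r=\Phi(0)=\tan\tfrac{\pi(1-2q)}4,\qquad \Theta=\frac{\Phi-r}{1-r\Phi}.$$

The map $\tan(\pi\,\cdot/4)$ takes the strip $|\Re\omega|<1$ onto $\mathbb D$. Hence $\Phi$ is inner and $\operatorname{sign}\Re\Phi=t$ almost everywhere. The inner function $\Theta$ fixes the origin, so it preserves $m$ [12]. It sends $\mathbb T_-$ into an arc centered at $-1$, and $\mathbb T_+$ into the complementary arc. The first arc must then have measure $q$, and so almost everywhere
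$$t=\operatorname{sign}(\Re\Theta+a),\qquad a=\cos\pi q.\tag{2}$$

**Definition 3.2 (the model map).** Write $P_c(z)=1-2cz+z^2$. For $q<\frac12$, let
$$\varpi(x)=|1-x^2|^{-3/4}|x-a|^{-1/4}|x+a|^{-5/4},\qquad b=\frac{\int_a^1x\,\varpi(x)\,dx}{\int_a^1\varpi(x)\,dx},$$
and for $q=\frac12$ let $b=0$. The model map $F_q$ is determined by $F_q(\pm1)=\pm1$ and
$$F_q'=c_q\,P_b\,(1-z^2)^{-1/2}\,P_a^{-1/4}\,P_{-a}^{-5/4},\qquad c_q>0,$$
where each power equals $1$ at the origin.

We have $F_{1/2}=S$. For $q<\frac12$ the square opens up. The negative arc is sent to the two infinite sides of the quarter plane $|\Im\omega|<1+\Re\omega$, and the positive arc to a Y-shaped slit centered at $1$.

**Theorem 3.3.** *For every labeling, $f^*=F_q\circ\Theta$ is the unique minimizer of $R$ on $H^1$. Its risk is*
$$\rho(q)=\frac2\pi\,\mathbb E\arcsin\big(\sqrt B\,\sin\pi q\big),\qquad B\sim\mathrm{Beta}(\tfrac14,\tfrac14).$$
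*There are an absolute constant $\gamma>0$ and a constant $C$ depending only on $q$ such that, for $f\in H^1$ and $0<\varepsilon\le1$,*
$$R(f)\le\rho(q)+\varepsilon\quad\Longrightarrow\quad\|f-f^*\|_{1/2}\le C\varepsilon^\gamma .$$
*Consequently, for uniform data and either regularizer, $\|\hat f_N-f^*\|_{1/2}\to0$ in probability.*

In particular, $\rho(\frac12)=\frac12$. A class that is a single arc and a class that is a Cantor set of the same measure have the same optimal risk. They also have the same limiting error.

**Theorem 3.4.** *For uniform data and either regularizer, the error of $\hat f_N$ converges in probability to a number $e(q)$ that depends only on $q$.*

1. *We have $e(\frac12)=0$.*
2. *If $q<\frac12$, then $0<e(q)<q$, and almost all errors of $f^*$ lie in $\mathbb T_-$. Moreover, $\Re f^*$ is unbounded above on $\mathbb T_-$, and $\|\hat f_N\|_\infty\to\infty$ in probability. The rule is neither consistent nor robust.*
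3. *As $\delta\downarrow0$,*
$$e(\tfrac12-\delta)\sim\frac{\Gamma(1/4)^4}{8\pi^{5/2}}\sqrt\delta\approx1.23\sqrt\delta .$$

The labels are noiseless, and a perfect holomorphic classifier exists, since $\Re o_{\mathcal D}=(t+1-2q)/2$ has the sign of $t$. The failure is therefore caused by the loss. Moving the decision threshold cannot remove it, because the negative class receives arbitrarily large scores. Part 2 also shows that the robustness asserted for the Dirichlet energy in [1, Theorem 4.2] fails for this rule on unbalanced classes.

The value $\rho(q)$ remains the sharp lower bound in several variables.

**Proposition 3.5.** *Let the data be uniform on $\mathbb T^d$, and let the smaller class have mass $q$. Every holomorphic polynomial in $d$ variables has complex hinge risk at least $\rho(q)$. This is the infimum when the labels depend on one coordinate.*

## 4 Classification of rare classes

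One may suspect that Theorem 3.4 depends on the symmetry of the uniform distribution. In this section, we show that the failure occurs for every positive Hölder density once one class is rare enough.

**Theorem 4.1.** *Fix a positive Hölder continuous density $w$. Consider any sequence of labelings with $q\to0$, and hypotheses $f\in H^1$ with $R_w(f)\le\inf_{H^1}R_w+o(q)$. Then, for every $u\ge-1$,*
$$\mathbb P_{z\sim w}\big(\Re f(z)\le u\ \big|\ t(z)=-1\big)\longrightarrow\frac{(1+u)^2}{\sqrt{4+(1+u)^4}} .$$

At $u=0$ the limit is $1/\sqrt5$. Together with Theorem 2.4, this has the following consequence. Given $\epsilon>0$, there is $q_0>0$ such that for every labeling with $q<q_0$, the fraction of $\mathbb T_-$ that $\hat f_N$ recognizes is within $\epsilon$ of $1/\sqrt5$ with probability tending to one. Thus about 55% of a rare class is misclassified in the infinite sample limit, whatever its shape and position. Taking $u=1$, about 11% of it lies beyond the margin of the other class.

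## 5 Robust training of holomorphic hypotheses

In this section, we return to uniform data and repair the rule. The hypothesis $S\circ\Phi$ is bounded and classifies perfectly for every $q$. It would solve both our extremal problem and its dual, except that a dual solution must vanish at the origin, whereas $S(\Phi(0))=S(r)$. A linear term in the objective absorbs this defect.

**Definition 5.1 (corrected SVC learning rule).** The corrected rule adds to (1) the term
$$\hat\sigma\,\Re f(0),\qquad \hat\sigma=S\Big(\tan\Big(\frac\pi{4N}\sum_{n=1}^Nt(z_n)\Big)\Big).$$

The corrected program is still a convex quadratic program, and it has no new tuning parameter.

**Theorem 5.2.** *Let the data be uniform, and let $f^\circ=S\circ\Phi$.*

1. *For every labeling and either regularizer, the corrected rule satisfies $\|\hat f_N-f^\circ\|_{1/2}\to0$ in probability, and it is consistent.*
2. *Suppose that $t$ has finitely many sign changes. Let $\Omega=E$, $K=\lceil N^\kappa\rceil$ and $\lambda=N^{-\nu}$, where $0<2\nu<\min\{\kappa,1-\kappa\}$. Then $\|\hat f_N-f^\circ\|_\infty=O_{\mathbb P}(N^{-c})$ for some $c>0$, so the corrected rule is robust. If $q=\frac12$, the same holds for the original rule.*

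Under the assumptions of part 2, the original rule is therefore robust if and only if it is consistent, and both happen exactly when $q=\frac12$. The corrected rule has both properties for every $q$. With probability tending to one, it labels correctly every point of $\mathbb T$ outside any fixed neighborhood of the sign changes.

## 6 Conclusion

We identified the infinite sample limit of the complex-valued SVC for uniform data on the circle. The limit is an explicit function of the Szegő projection of the labels, and both regularizers lead to it. For unbalanced classes they therefore share the same confident mistakes. A linear correction removes these mistakes, and the Dirichlet energy then gives uniform convergence for piecewise constant labels.

Our results do not cover degrees comparable to or larger than the sample size. For nonuniform densities we determined the limit only for rare classes, and in several variables we proved only a sharp lower bound on the risk. The general limit in these two settings remains open.

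## A Comparison with the literature

The learning rule and the toy problem come from [1]. The sequel [2] relates adversarial examples to the fact that continuous hypotheses cannot converge uniformly to a discontinuous target. Theorem 5.2 avoids that obstacle because its limit is continuous although the labels are not. We know of no earlier determination of the minimizer, the optimal risk or the limiting error of the complex-valued SVC.

The real hinge loss is calibrated [3], and real SVCs with universal kernels are consistent [16]. For linear models, Chang, Park and Yan [5] show that severe imbalance can make the slope of an SVC inconsistent, and Glasserman and Li [7] compute limits under infinite imbalance. In our setting the real parts of the hypotheses are dense in $C(\mathbb T;\mathbb R)$, there is no noise, and every imbalance causes errors.

The closest work in function theory is that of Chalendar, Garcia, Ross and Timotin [4]. They compute the $L^\infty$ distance from an indicator function to $zH^\infty$ by solving the problem for an arc with a conformal map and then composing with an inner function. They also describe a related construction of Khavinson. We use the same reduction, which also explains the Stein–Weiss theorem [15] on conjugates of indicator functions. Duality for extremal problems in Hardy spaces is classical [14]. Lemma B.2 is a quantitative form, for $p>\frac12$, of the theorem that nonnegative $H^{1/2}$ functions are constant [9, 11]. Its proof uses a subharmonic function of the type introduced by Pichorides [13]. The proof of Theorem 2.4 uses standard tools of empirical process theory.

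## B Proof of the theorems

We write $\mathbb R_+=[0,\infty)$ and $\operatorname{d}(\omega)=\operatorname{dist}(\omega,\mathbb R_+)$, and take $\arg\omega\in[-\pi,\pi]$. Positive constants $C,c$ may change from line to line.

### B.1 Auxiliary lemmas

We use Kolmogorov's inequality in the form
$$m\big(|f-f(0)|>y\big)\le C\|\Im f\|_1/y,\qquad f\in H^1,\ y>0.\tag{3}$$
Suppose that $R(f)\le\Lambda$. Then $|\Im f(0)|\le\|\Im f\|_1\le\Lambda$. Choose $y=y(\Lambda,q)$ so that the right side of (3) is at most $q/2$. Both classes have measure at least $q$, so $\Lambda\ge\frac q2(|\Re f(0)|-y)$. Using (3) again, we obtain
$$\|\Im f\|_1+|f(0)|\le C(\Lambda,q),\qquad \|f\|_p\le C(\Lambda,q,p)\quad(p<1).\tag{4}$$

Let $\triangle_t$ be the closed triangle with vertices $t,i,-i$. Checking the vertices shows that
$$\ell(t,\omega)=\max_{g\in\triangle_t}\Re[g(t-\omega)].$$
For $g\in\triangle_t$, define the gap $D_g(\omega)=\ell(t,\omega)-\Re[g(t-\omega)]\ge0$. If a function $g$ satisfies $g\in\triangle_t$ almost everywhere and $wg\in H^\infty$, the mean value property gives
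$$R_w(f)+\Re\big[(wg)(0)f(0)\big]=\int|\Re g|\,w+\int D_g(f)\,w,\qquad f\in H^1.\tag{5}$$

**Lemma B.1.** *Let $g$ lie on an edge of $\triangle_t$ with outer unit normal $n$, at distance $\delta$ from the nearest vertex. Then $D_g(\omega)=0$ if $n(t-\omega)\in\mathbb R_+$, and always*
$$D_g(\omega)\ge\tfrac{\delta}{\sqrt2}\operatorname{d}\big(n(t-\omega)\big).$$

*Proof.* We have $D_g(\omega)=\max_{g'\in\triangle_t}\Re[(g'-g)(t-\omega)]$. Every $g'\in\triangle_t$ has the form $g+n\xi$ with $\Re\xi\le0$, which proves the first claim. The angles of $\triangle_t$ are at least $\pi/4$, so every such $\xi$ with $|\xi|\le\delta/\sqrt2$ occurs. Finally, $\max\{\Re(\xi\zeta):|\xi|\le1,\ \Re\xi\le0\}=\operatorname{d}(\zeta)$. ∎

**Lemma B.2.** *Let $\frac12<p<1$, let $W\in H^p$ with $W(0)\ne0$, and put $\eta=|W(0)|^{-p}\int|W|^p|\arg W|$. Then*
$$m\big(|W/W(0)-1|>y\big)\le C_p\,\eta/y,\qquad0<y\le1 .$$

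*Proof.* The function $U(\omega)=|\omega|^p\cos\big(p(\pi-|\arg\omega|)\big)$ is subharmonic. Indeed, it is harmonic off $\mathbb R_+$, it is locally the maximum of two harmonic functions along $(0,\infty)$, and its circular means about $0$ are positive. With $c=-\cos p\pi>0$,
$$-c|\omega|^p\le U(\omega)\le-c|\omega|^p+|\omega|^p|\arg\omega| .$$
Since $W\in H^p$, we have $U(W(0))\le\int U(W)$. Hence $V=W/W(0)$ satisfies $\int|V|^p\le1+\eta/c$. By Hölder's inequality, also $\int|V|^{1/2}\le1+\eta/c$.

Factor $V=IQ^4$, with $I$ inner, $Q\in H^2$ outer and $Q(0)>0$. Then $I(0)=Q(0)^{-4}$ and
$$1\le Q(0)^2\le\|Q\|_2^2\le1+\eta/c.$$
It follows that $|I(0)-1|+|Q(0)-1|\le C\eta$, and that $\Xi=|I-1|^2+|Q-1|^2$ satisfies
$$\int\Xi=2-2I(0)+\|Q\|_2^2-2Q(0)+1\le C\eta .$$

Let $Z=I+4(Q-1)\in H^2$ and $\alpha=\arg W(0)$. Where $\Xi\le10^{-2}$, we have $|V-Z|\le C\Xi$ and $|\Im(e^{i\alpha}V)|\le C|V|^p|\arg W|$. Elsewhere, $|Z|\le C\Xi$. Thus $\|\Im(e^{i\alpha}Z)\|_1\le C\eta$. Since $|Z(0)-1|\le C\eta$, inequality (3) gives $m(|Z-1|>y/2)\le C\eta/y$. Finally, $|V-Z|>y/2$ implies $\Xi>c'y$ for an absolute $c'>0$, and this happens on a set of measure at most $C\eta/y$. ∎

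To estimate $\eta$, we use the elementary inequality
$$|\omega|^p|\arg\omega|\le\pi\operatorname{d}(\omega)^p,\qquad 0<p<1.\tag{6}$$

**Lemma B.3.** *Let $\sigma\in\mathbb R$, and suppose that $J(f)=R(f)+\sigma\Re f(0)$ satisfies $J\ge c_0R$ with $c_0>0$. Suppose that $f^*\in H^1$, $g\in H^\infty$ and $\mu\in H^{5/4}$ have the following properties.*

1. *$g(0)=\sigma$ and $\mu(0)=0$.*
2. *Almost everywhere, $g$ lies on an edge of $\triangle_t$ with outer normal $\mu/|\mu|$, and $Y=(t-f^*)\mu\ge0$.*
3. *$Y\in L^{5/4}$ and $1/\mu,1/\delta\in L^1$, where $\delta$ is the distance from $g$ to the vertices of $\triangle_t$.*

*Then $\min_{H^1}J=J(f^*)=\int|\Re g|$. If $J(f)\le J(f^*)+\varepsilon$ with $0<\varepsilon\le1$, then $\|f-f^*\|_{1/2}\le C\varepsilon^\gamma$. Here $\gamma>0$ is absolute, and $C$ depends only on $q$, $c_0$ and the norms of the functions above.*

*Proof.* The first claim follows from (5) and Lemma B.1. For the second, (5) gives $\int D_g(f)\le\varepsilon$, and (4) applies to $f$. Let $X=\operatorname{d}((t-f)\mu)$. By Lemma B.1,
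$$X\le\sqrt2\,|\mu|\,\delta^{-1}D_g(f),\qquad\text{and trivially}\qquad X\le|\mu|(1+|f|).$$
Hölder's inequality turns the first bound into $\|X\|_{1/3}\le C\varepsilon$. With (4) for the exponent $30/31$, it turns the second into $\|X\|_{6/11}\le C$. Fix $p=7/13\in(\frac12,\frac6{11})$. Interpolating gives $\int X^p\le C\varepsilon^{\gamma_1}$ for an absolute $\gamma_1>0$.

For $L\ge1$, let
$$W=L+(f^*-f)\mu=L-Y+(t-f)\mu .$$
Then $W\in H^{5/9}\subset H^p$, $W(0)=L$, and $\operatorname{d}(W)\le X+(Y-L)_+$. Since $\int(Y-L)_+^p\le CL^{p-5/4}$, inequality (6) gives $\eta\le C(\varepsilon^{\gamma_1}+L^{-5/4})$. Take $L=\varepsilon^{-4\gamma_1/5}$. By Lemma B.2, for $0<y\le1$,
$$m(|f-f^*|>y)\le m\big(|W-L|>y^2\big)+m(|\mu|<y)\le C\varepsilon^{\gamma_1/5}y^{-2}+Cy .$$
Choose $y=\varepsilon^{\gamma_1/15}$. Since $\|f-f^*\|_{3/4}\le C$, Hölder's inequality gives $\int|f-f^*|^{1/2}\le y^{1/2}+Cy^{1/3}$. ∎

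### B.2 Theorem 2.4

*Proof.* For later use, we treat the more general objective $J(f)=R_w(f)+\sigma\Re f(0)$, assuming that $J\ge cR$. Let $\hat J$ be its empirical version, with a coefficient $\hat\sigma=\sigma+O_{\mathbb P}(N^{-1/2})$, and let $J^*=\inf_{H^1}J$. The theorem is the case $\sigma=\hat\sigma=0$.

By (4), there is a constant $C_0$, independent of $K$, such that every polynomial of degree at most $K$ with $J(f)\le J^*+1$ lies in the compact set
$$\mathcal B=\{f:\deg f\le K,\ \|\Im f\|_1+|f(0)|\le C_0\}.$$
We claim that
$$\Delta:=\sup_{\mathcal B}|\hat J-J|=O_{\mathbb P}\big(\sqrt{K\log K/N}\big).\tag{7}$$

The linear term contributes $O_{\mathbb P}(N^{-1/2})$. Maurer's inequality [10] bounds the Rademacher average of $1$-Lipschitz functions of vectors by $\sqrt2$ times the average with an independent sign for each coordinate. The loss is $1$-Lipschitz and $0\in\mathcal B$. By symmetrization, it therefore suffices to bound
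$$\frac1N\,\mathbb E\sup_{f\in\mathcal B}\Big|\sum_n\epsilon_nf(z_n)\Big|,$$
where the $\epsilon_n$ are independent and uniform on $\{\pm1\pm i\}$. With $k(z)=1+2\sum_{j=1}^Kz^j$, we have
$$f(z)=\Re f(0)+i\int k(z\bar\zeta)\,\Im f(\zeta)\,dm(\zeta).\tag{8}$$
So the supremum is at most $C_0|\sum\epsilon_n|+C_0\max_\zeta|\sum\epsilon_nk(z_n\bar\zeta)|$. The last maximum is at most twice the maximum over the $8K$-th roots of unity. For fixed $\zeta$, the summands are independent and centered, and both their size and their variance are at most $CK$. Bernstein's tail inequality and a union bound show that the expected maximum is at most $C(\sqrt{NK\log K}+K\log K)$. This proves (7).

For equally spaced samples and finitely many sign changes, (8) gives $\|f\|_\infty\le CK$ and $\|f'\|_1\le K\|f\|_1\le CK\log K$ on $\mathcal B$. The total variation of $\ell(t,f)$ is then $O(K\log K)$, so $\Delta=O(K\log K/N)$, which again gives (7).

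Now let $\deg f_0\le K$ and $\varepsilon_0=J(f_0)-J^*+\lambda\Omega(f_0)$, and suppose that $\varepsilon_0+2\Delta<1$. Consider the closed convex set of polynomials of degree at most $K$ on which $\hat J+\lambda\Omega$ is at most its value at $f_0$. Each $f$ in this set with $J(f)\le J^*+1$ satisfies
$$J(f)-J^*+\lambda\Omega(f)\le\varepsilon_0+2\Delta<1.\tag{9}$$
The set is connected, contains $f_0$, and contains no point with $J=J^*+1$. Hence it lies in $\mathcal B$, minimizers exist, and they all satisfy (9). Polynomials are dense in $H^1$ and $J$ is continuous, so we may fix $f_0$ with $J(f_0)-J^*$ as small as we like and let $N\to\infty$. ∎

### B.3 Theorem 3.3

*Proof.* We construct the functions required by Lemma B.3. Write $F=F_q$. Define $G$ and $M$ by $G(0)=0$, $G(1)=1$ and
$$G'=c\,P_0\,(1-z^2)^{-1/2}P_a^{-3/4}P_{-a}^{-3/4},\qquad M=z\,(1-z^2)^{-1/2}P_a^{-3/4}P_{-a}^{1/4}.$$
The function $G$ is odd and continuous on $\overline{\mathbb D}$, and $M\in H^{5/4}$. The function $F$ is continuous on $\overline{\mathbb D}$ except, when $q<\frac12$, at the two zeros of $P_{-a}$. There it grows like the distance to the power $-\frac14$, so $F\in H^2$.

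All three functions commute with conjugation, so it suffices to study $z=e^{i\theta}$ with $0<\theta<\pi$. Put $x=\cos\theta$. Then $1-z^2=2\sin\theta\,e^{i(\theta-\pi/2)}$ and $|P_c|=2|x-c|$. The argument of $P_c$ is $\theta$ for $x>c$ and $\theta-\pi$ for $x<c$. Adding arguments gives the following values, up to positive factors.

| Arc | Label $\tau$ | $dF/d\theta$ | $dG/d\theta$ | $M$ |
|---|---|---|---|---|
| $I_1:\ x>a$ | $+1$ | $(x-b)e^{3\pi i/4}$ | $e^{3\pi i/4}$ | $e^{i\pi/4}$ |
| $I_2:\ -a<x<a$ | $+1$ | $1$ | $-ix$ | $-1$ |
| $I_3:\ x<-a$ | $-1$ | $-e^{i\pi/4}$ | $-e^{i\pi/4}$ | $e^{3\pi i/4}$ |

With $y=\sin^2\theta/\sin^2\pi q$, the moduli are
$$|dF|=\tfrac12c_q|x-b|\,\varpi(x)\,|dx|,\qquad|dG|=c'\,|y(1-y)|^{-3/4}|dy|.\tag{10}$$
If $q=\frac12$, then $I_2$ is empty and $F=G=S$.

*The values of $G$.* We have $G'>0$ on the imaginary diameter, so $G(i)$ lies on the positive imaginary axis. By the table, $G(I_2)$ lies on that axis too. Hence $G$ maps $I_1$ onto the segment from $1$ to $i$, and $I_3$ onto the segment from $i$ to $-1$. On $I_2$ it runs from $i$ down to $G(i)$ and back. In each case, $G$ lies on the edge of $\triangle_\tau$ whose outer normal is $M/|M|$. Since $G(I_1)$ has length $\sqrt2$, the constant $c'=\sqrt2/\mathrm B(\frac14,\frac14)$ does not depend on $q$.

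*The values of $F$.* On $I_1$, the function $F$ leaves $1$ in the direction $e^{3\pi i/4}$. If $q<\frac12$, it turns back at $x=b$, and the definition of $b$ says that it returns to $1$ at $x=a$. Using also $F(-1)=-1$, we get
$$F(I_1)\subset1+e^{3\pi i/4}\mathbb R_+,\qquad F(I_2)\subset1+\mathbb R_+,\qquad F(I_3)\subset-1+e^{i\pi/4}\mathbb R_+ .\tag{11}$$
Comparing with the table, $(\tau-F)M\ge0$ on all three arcs.

*Integrability.* For $q<\frac12$, the product $(\tau-F)M$ is bounded. Indeed, at $x=\pm1$, $x=a$ and $x=-a$, the function $\tau-F$ has orders $\frac12,\frac34,-\frac14$ in $\theta$, and $M$ has the opposite orders. For $q=\frac12$, the product is at most $2|M|$. Clearly $1/M\in L^1$. The function $G$ meets the vertices only at the ends of the arcs, with order $\frac12$ or $\frac14$, so $1/\delta\in L^1$.

By (2) and the invariance of $m$ under $\Theta$, Lemma B.3 applies with $\sigma=0$ to $F\circ\Theta$, $G\circ\Theta$ and $M\circ\Theta$, with norms that depend only on $q$. This proves minimality, stability and uniqueness. The convergence of $\hat f_N$ follows from Theorem 2.4.

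Finally, (10) shows that $\Re G=\mathbb P(B>y)$ on $I_1$. Therefore
$$R(f^*)=\int|\Re G|=\frac2\pi\int_0^{\pi q}\mathbb P\big(\sqrt B\sin\pi q>\sin\theta\big)\,d\theta=\rho(q).\qquad∎$$

### B.4 Theorem 3.4

*Proof.* For $q=\frac12$, we have $\operatorname{sign}\Re S=\operatorname{sign}x$ on $\mathbb T$, so $f^*$ makes no errors. Let $q<\frac12$.

We first show that $\Re F>0$ on the positive arc. By (11), only $I_1$ is in question. The harmonic function $\phi=\Re[e^{i\pi/4}(F+1)]$ is the Poisson integral of its boundary values. By (11) and its reflection, $\phi\ge0$ on $\mathbb T\setminus I_1$ almost everywhere. On $I_1$ we have $\phi=\sqrt2\,\Re F$, and this is smallest at the point $z_b$ where $x=b$. If $\phi(z_b)\le0$, then $z_b$ is a global minimum of $\phi$, and Hopf's lemma gives $\nabla\phi(z_b)\ne0$. But $F$ is analytic at $z_b$ and $F'(z_b)=0$. Hence $\Re F>0$ on $I_1$.

On $I_3$ we have $\Re F=-1+|F+1|/\sqrt2$. At $x=-\xi$, formula (10) gives
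$$|F+1|=\frac{c_q}2\int_\xi^1(s+b)(1-s^2)^{-3/4}(s+a)^{-1/4}(s-a)^{-5/4}\,ds .\tag{12}$$
This decreases strictly from $\infty$ to $0$ as $\xi$ goes from $a$ to $1$. Let $\xi_q$ be the point where it equals $\sqrt2$. Up to a null set, $f^*$ errs exactly where $-\xi_q<\Re\Theta<-a$. Its error is
$$e(q)=\frac{\arcsin\xi_q-\arcsin a}\pi\in(0,q).$$
For every $q$, we have $\Re f^*\ne0$ almost everywhere, so convergence in measure gives convergence of the errors. For $q<\frac12$, the function $\Re f^*$ is essentially unbounded above on $\mathbb T_-$, so convergence in measure also gives $\|\hat f_N\|_\infty\to\infty$. This proves parts 1 and 2.

For part 3, we have $a=\sin\pi\delta\to0$ and
$$\int_a^1x\,\varpi\to\int_0^1x^{-1/2}(1-x^2)^{-3/4}dx=\tfrac12\mathrm B(\tfrac14,\tfrac14),$$
$$\sqrt a\int_a^1\varpi\to\int_1^\infty(s-1)^{-1/4}(s+1)^{-5/4}ds=\tfrac1{\sqrt2}\mathrm B(\tfrac34,\tfrac12).$$
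Both limits follow from dominated convergence. In the first, we discard $[a,2a]$. In the second, we discard $[\frac12,1]$ and substitute $x=as$. The discarded parts are $O(\sqrt a)$. Hence
$$b\sim\frac{\Gamma(1/4)^4}{8\pi^2}\sqrt a .$$

On $(-1,1)$ we have $P_c/P_0=1+O(|c|)$, so $c_q=c_{1/2}(1+O(b))$. Fix $v>0$ and put $\xi=vb$ in (12). Since $a=O(b^2)$, the last two factors have product $s^{-3/2}(1+O(b))$. The side of the square has length $\sqrt2$, which means that $\frac12c_{1/2}\int_0^1s^{-1/2}(1-s^2)^{-3/4}ds=\sqrt2$. Therefore
$$|F+1|=\sqrt2+c_{1/2}\sqrt b\,\big(v^{-1/2}-v^{1/2}\big)+O(b).$$
The middle term changes sign at $v=1$. By monotonicity $\xi_q\sim b$, and so $e(q)\sim b/\pi$. ∎

### B.5 Proposition 3.5

*Proof.* The formula for $\rho$ defines a continuous function on $[0,1]$ that is symmetric about $\frac12$ and vanishes at the endpoints. For $\zeta\in\mathbb T^d$, restrict the hypothesis and the labels to the circle
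$$z\mapsto(\zeta_1z,\ \zeta_2z^n,\ \dots,\ \zeta_dz^{n^{d-1}}).$$
Let $q_n(\zeta)$ be the mass of the negative class on this circle. Applying Theorem 3.3 and averaging over $\zeta$ shows that the risk is at least $\int\rho(q_n(\zeta))\,d\zeta$.

The function $q_n$ is the orthogonal projection of $\mathbf 1_{\{t=-1\}}$ onto the frequencies $k\in\mathbb Z^d$ with $\sum_jk_jn^{j-1}=0$. Each $k\ne0$ satisfies this equation for only finitely many $n$. Hence $q_n\to q$ in $L^2$, and the bound follows. Sharpness follows from Theorem 3.3 and the density of polynomials in $H^1$. ∎

### B.6 Theorem 4.1

*Proof.* In this proof, constants depend only on $w$, limits refer to $q\to0$, and $\beta\in(0,1]$ is a Hölder exponent of $w$. Put
$$s=\frac{|\arg(-\Theta)|}{\pi q},\qquad\mathcal U=\{s<2\}.$$
Then $\mathbb T_-=\{s<1\}$ and $m(\mathcal U)=2q$. Under the normalized measure $m_{\mathcal U}$ on $\mathcal U$, the variable $s$ is uniform on $(0,2)$.

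*Step 1: an approximate minimizer.* Let $f_0=F_0\circ\Theta\in H^2$, where
$$F_0(z)=-1+2\big(\tfrac{1+a}2\big)^{1/4}(1+z)^{1/2}P_{-a}(z)^{-1/4}.$$
On $\mathbb T$ we have
$$|F_0+1|=2\,\Big|\frac{(1+a)(1+x)}{2(x+a)}\Big|^{1/4}.$$
Computing arguments as in B.3 shows that $F_0$ is real and at least $1$ on the positive arc, and that $F_0(I_3)\subset-1+e^{i\pi/4}\mathbb R_+$. Also $F_0(0)\to1$, and $F_0\to1$ uniformly on the right half of $\mathbb T$. Uniformly on $\mathcal U$,
$$|f_0+1|=(2+o(1))\,\Big|\frac{s^2}{1-s^2}\Big|^{1/4}.\tag{13}$$

*Step 2: an approximate dual solution.* Let $g_0=G\circ\Theta$ where $\Re\Theta<0$, and $g_0=0$ elsewhere. Then $g_0\in\triangle_t$. Let $\psi=\max\{-\Re G,0\}$ on $\mathbb T$. It is supported on the negative arc, and $\int\psi=\rho(q)/2\asymp q$. Since $G$ is odd, $G(z)=(\mathcal H\psi)(-z)-(\mathcal H\psi)(z)$. Moreover, $\mathcal H\psi=O(q)$ on the right half of $\mathbb T$. Hence
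$$-\mathcal H(\psi\circ\Theta)=-(\mathcal H\psi)\circ\Theta=g_0+O(q).$$

Fix a smooth $\chi\ge0$ supported on the right half of $\mathbb T$, with $\int\chi=1$. Put
$$\Psi=-\mathcal H\big(w\cdot(\psi\circ\Theta)\big)+\Big(\int w\cdot(\psi\circ\Theta)\Big)\,(\mathcal H\chi)\circ\Theta .$$
Then $\Psi\in H^2$, $\Psi(0)=0$ and $t\,\Re\Psi\ge0$. For almost every $z\in\mathbb T$,
$$\big|\mathcal H\big(w\cdot(\psi\circ\Theta)\big)(z)-w(z)\,\mathcal H(\psi\circ\Theta)(z)\big|\le C\int_{\mathbb T_-}|\zeta-z|^{\beta-1}dm(\zeta)\le Cq^\beta .$$
Thus $\Psi/w=g_0+O(q^\beta)$ uniformly, and $\Psi\in H^\infty$. The triangle $\triangle_t$ is given by $t\,\Re g\ge0$ and $|\Re g|+|\Im g|\le1$. So for a suitable constant $C$, the function $g=\Psi/((1+Cq^\beta)w)$ satisfies
$$g\in\triangle_t,\qquad\|g-g_0\|_\infty\to0,\qquad\Re g\asymp q\,\chi\circ\Theta\ \text{ on }\mathbb T_+ .$$

On $\mathbb T_+$ we have $D_g(f_0)=(f_0-1)\Re g=o(q)$ uniformly. On $\mathbb T_-$, Lemma B.1 gives $D_{g_0}(f_0)=0$, so $D_g(f_0)\le o(1)|f_0+1|$. By (13), $\int D_g(f_0)=o(q)$. Now apply (5) to $f_0$ and to $f$, noting that $\int|\Re g|=O(q)$. We obtain
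$$\int D_g(f)=o(q),\qquad R(f)=O(q).\tag{14}$$

*Step 3: the value at the origin.* By (3) and (14),
$$m(|f-f(0)|>y)\le Cq/y,\qquad\Im f(0)\to0.\tag{15}$$
Since $\int_{\mathbb T_+}(1-\Re f)_+\to0$, we get $\liminf\Re f(0)\ge1$. On $\mathbb T_+$, the inequality $\ell\ge|\Im f|$ gives $D_g(f)\ge(\Re f-1)_+\Re g$. By (14), $\int(\chi\circ\Theta)(\Re f-1)_+\to0$, so $\limsup\Re f(0)\le1$. Thus $f(0)\to1$. By (15), $f$ is then bounded in $L^{p}(m_{\mathcal U})$ for every $p<1$.

*Step 4: comparison of $f$ and $f_0$.* Let $W=(f+1)/(f_0+1)$, so that $W(0)\to1$. For every $p<2$, the function $1/(f_0+1)$ belongs to $H^p$, and by (13) it is bounded in $L^p(m_{\mathcal U})$. Hence for every $p<\frac23$, the function $W$ belongs to $H^p$ and is bounded in $L^p(m_{\mathcal U})$. Fix $p=\frac35$. We claim that
$$\int|W|^p|\arg W|=o(q).\tag{16}$$

By B.3, where $\Re\Theta<0$ the value of $g_0$ is, up to conjugation, a continuous function of $y=\sin^2(\pi qs)/\sin^2\pi q$ that does not depend on $q$. It is a vertex only for $y=0$ and $y=1$. For $y>1$ it is imaginary, with strictly decreasing modulus.

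Outside $\mathcal U$, either $g_0=0$ or $y\ge4\cos^2\pi q$. For small $q$, it follows that $g\in(1-c)\triangle_{+1}$ there, and so $D_g(f)\ge c\,\ell(1,f)$. Since $f_0+1\ge2$ outside $\mathcal U$, we also have
$$|W|^p|\arg W|\le|f+1|^p|\arg(f+1)|\le C\,\ell(1,f).$$
To check the last inequality, note that $\ell\le1$ forces $\Re f\ge0$, and then the middle term is at most $\frac\pi2|\Im f|$. When $\ell>1$, use (6) and $\operatorname{d}(f+1)\le2\ell$. By (14), the complement of $\mathcal U$ contributes $o(q)$ to (16).

On $\mathcal U$ we have $D_{g_0}(f)\le D_g(f)+o(1)(1+|f|)$, which tends to zero in $m_{\mathcal U}$-measure. Let $\delta$ be the distance from $g_0$ to the vertices of $\triangle_t$. Lemma B.1 gives
$$\operatorname{d}(W)\le\frac{\sqrt2\,D_{g_0}(f)}{\delta\,|f_0+1|}.$$
Indeed, $n(t-f)=|f_0+1|\,W$ on $\mathbb T_-$. On $\mathcal U\setminus\mathbb T_-$ we have $n(t-f)=f-1$ and $\operatorname{d}(f+1)\le\operatorname{d}(f-1)$. Since $y\to s^2$, the denominator is a function of $s$ that converges almost everywhere to a positive limit. Hence $\operatorname{d}(W)\to0$ in $m_{\mathcal U}$-measure. It is bounded in $L^{p'}(m_{\mathcal U})$ for some $p'>p$, so $\int_{\mathcal U}\operatorname{d}(W)^p\,dm=o(q)$. With (6), this proves (16).

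Lemma B.2 now shows that $W\to1$ in $m_{\mathcal U}$-measure. By (13), in normalized measure on $\mathbb T_-$,
$$\Re f-\Big(-1+\sqrt2\,\Big(\frac{s^2}{1-s^2}\Big)^{1/4}\Big)\to0.\tag{17}$$

*Step 5: the law of $s$ under $w$.* Let $w_\Theta$ be the density of the image of $w\,dm$ under $\Theta$. Since $\Theta$ preserves $m$, the linear map $w\mapsto w_\Theta$ is positive and fixes constants, so it is a contraction of $L^\infty$. It also preserves the trigonometric polynomials of degree at most $n$, because these are orthogonal to $\Theta^k$ for $|k|>n$. Approximating $w$ uniformly by such polynomials shows that the functions $w_\Theta$ are equicontinuous. They are also at least $\min w$. Hence the conditional law of $s$ given $t=-1$ tends to the uniform law on $(0,1)$.

The expression in the outer parentheses of (17) is at most $u$ exactly when $s\le(1+u)^2/\sqrt{4+(1+u)^4}$. This proves the theorem. ∎

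### B.7 Theorem 5.2

*Proof of part 1.* Let $\sigma=S(r)$ and $J(f)=R(f)+\sigma\Re f(0)$. Clearly $\hat\sigma=\sigma+O_{\mathbb P}(N^{-1/2})$.

We first check that $J\ge cR$. This is trivial for $q=\frac12$, so let $q<\frac12$. The function $S\circ\Phi$ carries $m$ to the harmonic measure of the square at $\sigma$. The two left sides therefore have harmonic measure $q$ at $\sigma$. By symmetry, they have harmonic measure $\frac12$ at the points of $(-i,i)$. Hence the edge $[-i,i]$ has harmonic measure $2q$ in $\triangle_{+1}$ at $\sigma$. By continuity, it has harmonic measure $q$ at some $\sigma_1\in(\sigma,1)$.

Let $\varphi$ be the Riemann map onto the interior of $\triangle_{+1}$ with $\varphi(0)=\sigma_1$ and $\varphi'(0)>0$. By symmetry, it maps the arc $\{\Re z\le-a\}$ onto $[-i,i]\subset\triangle_{-1}$. Thus $\varphi\circ\Theta\in\triangle_t$, and (5) gives $R(f)+\sigma_1\Re f(0)\ge0$. It follows that $J\ge(1-\sigma/\sigma_1)R$.

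Now apply Lemma B.3 with $f^*=g=S\circ\Phi$ and
$$\mu=(\Phi-r)(1-r\Phi)(1-\Phi^4)^{-1/2}.$$
We have $g(0)=\sigma$ and $\mu(0)=0$. On $\mathbb T$, we have $(z-r)(1-rz)=z|1-rz|^2$. So $\mu$ equals $M\circ\Phi$, where $M$ is the multiplier of B.3 for $q=\frac12$, times a positive factor bounded above and below. Also, $\Phi$ carries $m$ to the Poisson measure at $r$, whose density is bounded. The remaining hypotheses of the lemma therefore follow from the case $q=\frac12$ of B.3.

Together with B.2, this gives $\|\hat f_N-f^\circ\|_{1/2}\to0$ in probability. Consistency follows because $t\,\Re f^\circ>0$ almost everywhere.

*Proof of part 2.* Integrating the kernel of $\mathcal H$ over arcs shows that $e^{i\pi\mathcal Ht/2}$ is rational. So $\Phi$ is a rational inner function, that is, a finite Blaschke product. Consequently $f^\circ=\sum a_jz^j$ has its derivative in $H^{3/2}$. The Hausdorff–Young inequality gives $\sum|ja_j|^3<\infty$, and then Hölder's inequality gives
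$$\sum_{j>n}j|a_j|^2\le Cn^{-2/3},\qquad\sum_{j>n}|a_j|\le Cn^{-1/3}.\tag{18}$$
In particular, $E[f^\circ]=\pi\sum j|a_j|^2$ is finite.

Use (9) with $f_0$ the Taylor polynomial of $f^\circ$ of degree $K$. Then $E[f_0]\le E[f^\circ]$ and $J(f_0)-J^*\le\|f_0-f^\circ\|_2\le CK^{-1/2}$. The conditions on $\kappa$ and $\nu$ give $K^{-1/2}+\Delta=O_{\mathbb P}(\lambda N^{-c})$. Therefore
$$J(\hat f_N)-J^*=O_{\mathbb P}(\lambda),\qquad E[\hat f_N]\le E[f^\circ]+O_{\mathbb P}(N^{-c}).$$

Let $h=\hat f_N-f^\circ=\sum h_jz^j$. Then $E[h]=O_{\mathbb P}(1)$, and Lemma B.3 gives $\|h\|_{1/2}=O_{\mathbb P}(\lambda^\gamma)$. The growth estimate $|h(z)|\le C\|h\|_{1/2}(1-|z|)^{-2}$ and Cauchy's formula give $|h_j|\le C(j+1)^2\|h\|_{1/2}$. Splitting the sum below at $j=n$ and using (18), we find
$$E[h]=E[\hat f_N]-E[f^\circ]-2\pi\Re\sum_jjh_j\bar a_j\le O_{\mathbb P}\big(N^{-c}+n^3\lambda^\gamma+n^{-1/3}\big).$$
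With $n=\lceil\lambda^{-\gamma/4}\rceil$, this is $O_{\mathbb P}(N^{-c})$ for a smaller $c>0$. Finally,
$$\|h\|_\infty\le|h_0|+\Big(E[h]\sum_{j=1}^K\frac1j\Big)^{1/2}+\sum_{j>K}|a_j|=O_{\mathbb P}(N^{-c}),$$
after decreasing $c$ once more. When $q=\frac12$, we have $\sigma=0$, and the same proof with $\hat\sigma=0$ applies to the original rule. ∎
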